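# A MINIMAX THEOREM FOR $\mathbb C$-CONVEX LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sion's theorem [15] gives $\sup\inf f=\inf\sup f$ on a product of compact convex sets, provided that the upper level sets of $f$ in the first variable and its lower level sets in the second are closed and convex. Only the shape of the level sets matters, and they need not be smooth.

Complex analysis has a minimax problem of the same kind. One player chooses a holomorphic map $g$ of the unit disc into $\mathbb C^n$, continuous up to the circle $T$. The other chooses a point $\zeta\in T$ and receives $f(\zeta,g(\zeta))$. One wants to express

$$\inf_g\ \max_{\zeta\in T} f(\zeta,g(\zeta))$$

as a max inf over holomorphic families of hyperplanes. This is a basic problem of $H^\infty$ control. It also governs the polynomial hulls of sets fibred over $T$, and the equality of the Carathéodory and Kobayashi distances. The shape that suits it is *$\mathbb C$-convexity*: every section by a complex line is connected and simply connected.

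Earlier results assume either convexity or, for $n>1$, smoothness. For convex sets the Hahn–Banach theorem applies. It gives the duality theorems of Z. Nehari [12] and of J. W. Helton and R. Howe [7], and the description of hulls due to H. Alexander and J. Wermer [2] and to Z. Słodkowski [16]. It also gives the proof by H. Royden and P.-M. Wong [14] of L. Lempert's theorem [10] that the two distances agree on convex domains.

For smooth sets one can instead solve a nonlinear Riemann–Hilbert problem by deformation. For $n=1$ this was done by A. I. Šnirel'man [18] and F. Forstnerič [6], and approximation then removes the smoothness (Słodkowski [17], Helton and D. Marshall [8]). For $n>1$, Lempert [11] and M. Whittlesey [20] treated smooth, strictly $\mathbb C$-convex sets, and D. Jacquet's approximation theorem [9] extends Lempert's result to bounded $\mathbb C$-convex domains with $C^2$ boundary. Whether it holds for every bounded $\mathbb C$-convex domain is a question of S. V. Znamenskii [21] (see [13]). Particular non-smooth domains, such as the symmetrized bidisc [1], [4] and the tetrablock [5], have been handled one at a time.

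We prove the minimax theorem for every upper semi-continuous $f$ whose strict lower level sets in $\mathbb C^n$ are $\mathbb C$-convex (3.7). The separation theorem behind it (3.6) has two further consequences.

* If a compact subset of $T\times\mathbb C^n$ has non-empty $\mathbb C$-convex fibres, its polynomial hull over the disc is a union of holomorphic graphs (4.1).
* Lempert's theorem holds for every $\mathbb C$-convex domain in $\mathbb C^n$ (4.3). This answers Znamenskii's question.

As in [15], a topological argument supplies what convexity and smoothness would otherwise give. The continuous selections of a family of $\mathbb C$-convex domains do not form a convex set. We show, however, that those of a fixed index meet each module over the disc algebra in a set which, up to scalars, is empty or weakly contractible. A maximal module that avoids them then determines the required hyperplanes. Smooth approximation is used only inside complex lines. We do not decide whether every $\mathbb C$-convex domain can be exhausted by smooth ones.

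**2. Notation and definitions.**

2.1. $\Delta$ is the open unit disc, $T$ is its boundary, and $A\subset C(T)$ is the disc algebra. The winding number of a zero-free $h\in C(T)$ is $\operatorname{wind}h$. We put $E=\mathbb C^{n+1}$, with basis $e_0,\dots,e_n$ and bilinear product $\xi\cdot Z=\sum_{j=0}^n\xi_jZ_j$. Square brackets denote passage from a normed space to its projective space. For $z\in\mathbb C^n$ we put $\hat z=(1,z)$ and identify $z$ with $[\hat z]\in\mathbb P^n$.

2.2. A set $S\subset\mathbb P^n$ is *$\mathbb C$-convex* if it contains no complex projective line and if, for every such line $L$, both $L\cap S$ and $L\setminus S$ are connected. The empty set is allowed. For open $S$ this means that $L\cap S$ is empty or homeomorphic to a plane. We use three standard facts [3, Chapter 2].

(a) A non-empty open $\mathbb C$-convex set is contractible.

(b) If $S\subset\mathbb C^n$ is $\mathbb C$-convex and either open or compact, every point of $\mathbb C^n\setminus S$ lies on a complex hyperplane that misses $S$.

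(c) If $K\subset\mathbb C^n$ is non-empty, compact and $\mathbb C$-convex, then $K^*=\{[Z]:Z\cdot\hat z\ne0\text{ for all }z\in K\}$ is open and $\mathbb C$-convex.

2.3. A real function $f$ on $T\times\mathbb C^n$ is *$\mathbb C$-quasi-convex* if $\{z:f(\zeta,z)<c\}$ is $\mathbb C$-convex for every $\zeta\in T$ and every real $c$.

2.4. A *family* is an open set $U\subset T\times\mathbb P^n$ whose fibres $U_\zeta$ are all non-empty and $\mathbb C$-convex. We put $\tilde U=\{(\zeta,Z):Z\ne0,\ (\zeta,[Z])\in U\}$. A *gauge* for $U$ is a continuous $\tau:\tilde U\to\mathbb C\setminus\{0\}$ with $\tau(\zeta,tZ)=t\,\tau(\zeta,Z)$ for all complex $t\neq0$.

2.5. Given $U$ and $\tau$, a map $Z\in C(T,E)$ is *admissible* if its graph lies in $\tilde U$. Its *index* is $\operatorname{wind}\tau(\zeta,Z(\zeta))$. Multiplying $Z$ by a zero-free function $h$ adds $\operatorname{wind}h$ to the index. We write $\mathcal S$ for the set of admissible maps of index $0$, and $\mathcal S_A=\mathcal S\cap A^{n+1}$. The set $\mathcal S$ is open in $C(T,E)$. The normalization $\tau(1,Z(1))=1$ lifts $[\mathcal S]$ continuously to $\mathcal S$.

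2.6. For a holomorphic $\xi:\Delta\to E\setminus\{0\}$, let $\partial\xi$ be the set of limit points in $T\times\mathbb P^n$ of

$$\{(s,[Y])\in\Delta\times\mathbb P^n:\ \xi(s)\cdot Y=0\}.$$

Suppose $Z\in C(T,E)$ is nowhere zero and the graph of $[Z]$ misses $\partial\xi$. For $r<1$ near $1$, the function $\xi(r\zeta)\cdot Z(\zeta)$ is then zero-free on $T$. Its winding number does not depend on $r$ and is denoted by $w(\xi,Z)$. This number is unchanged by homotopies of such $Z$, and it is non-negative if $Z\in A^{n+1}$.

2.7. Given $f$, the *level* of $\xi$ is

$$\lambda(\xi)=\inf\{f(\zeta,z):\ z\in\mathbb C^n,\ (\zeta,z)\in\partial\xi\}.$$

We call $\xi$ an *obstruction* if there is a continuous $y:T\to\mathbb C^n$ with $f(\zeta,y(\zeta))<\lambda(\xi)$ on $T$ and $w(\xi,\hat y)<0$.

2.8. A space is *weakly contractible* if it is non-empty and every map of a sphere $S^m$, $m\ge0$, into it is homotopic to a constant.

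**3. The minimax theorem for $\mathbb C$-quasi-convex functions.** The main results of this section are 3.6 and 3.7. We begin with two known theorems.

3.1. THEOREM. *Let $W$ be an open subset of the total space of a locally trivial bundle over a finite polyhedron $B$. Suppose that $W$ meets every fibre in a weakly contractible set. Then $W\to B$ is a weak homotopy equivalence, it has a section, and any two sections are homotopic through sections.*

*Proof.* The restriction of a bundle projection to an open set is a Serre microfibration. By a lemma of M. Weiss [19, Lemma 2.2], a Serre microfibration with weakly contractible fibres is a Serre fibration. The three assertions hold for every Serre fibration with such fibres.

By a *field of curves* we mean a smooth $\gamma:T\times\mathbb R\to\mathbb C$, of period $2\pi$ in the second variable $\theta$, such that each $\gamma(\zeta,\cdot)$ is a smooth embedding of $\mathbb R/2\pi\mathbb Z$.

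3.2. THEOREM (Šnirel'man [18], Forstnerič [6]). *Let $\gamma$ be a field of curves, each of which surrounds $0$. Then there is a $u\in A$, smooth on $T$ and without zeros in $\bar\Delta$, such that $u(\zeta)\in\gamma(\zeta,\mathbb R)$ for all $\zeta\in T$ and $u(1)=\gamma(1,0)$.*

We need the following standard supplement. A *solution* for a field $\gamma$ is a real function $\theta$ in the Hölder class $C^{1/2}(T)$ such that $\theta(1)=0$ and $\gamma(\cdot,\theta(\cdot))\in A$.

3.3. LEMMA. *Let the fields $\gamma_t$ depend continuously on a parameter $t$ in the $C^\infty$ topology, and let $\operatorname{wind}\partial_\theta\gamma_t(\cdot,0)=0$. Then each $\gamma_t$ has at most one solution. If each has one, it depends continuously on $t$.*

*Proof.* Put $A'=A\cap C^{1/2}$. Conjugation is bounded on $C^{1/2}$. Hence a zero-free $q\in C^{1/2}$ of winding number $0$ can be written $q=\rho e^h$, with $0<\rho\in C^{1/2}$ and $h\in A'$.

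We have

$$\gamma_t(\zeta,\theta)-\gamma_t(\zeta,\theta')=Q(\zeta,\theta,\theta')\sin\tfrac12(\theta-\theta'),$$

where $Q$ is smooth and zero-free on $T\times\mathbb R^2$ and $Q(\zeta,0,0)=2\partial_\theta\gamma_t(\zeta,0)$. Along two solutions, therefore, $Q=\rho e^h$. The real function $\rho\sin\frac12(\theta-\theta')$ then belongs to $A$ and vanishes at $1$. It is identically zero, and so $\theta=\theta'$.

For continuity, consider the map $\theta\mapsto(\gamma_t(\cdot,\theta(\cdot)),\theta(1))$ from the real functions in $C^{1/2}$ to $(C^{1/2}/A')\times\mathbb R$. Its derivative at a solution has the form $\delta\mapsto(\rho e^h\delta,\delta(1))$. Multiplication by $e^h$ is an automorphism of $C^{1/2}/A'$. Every element of $C^{1/2}$ is the sum of a real function and an element of $A'$, uniquely up to a real constant. So the derivative is an isomorphism, and the implicit function theorem, together with uniqueness, finishes the proof.

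3.4. LEMMA. *Let $U\subset T\times\mathbb P^1$ be a family with a gauge, and suppose that the constant map $(1,0)$ belongs to $\mathcal S$. Then $[\mathcal S_A]$ is weakly contractible.*

*Proof.* Lift a map $S^m\to[\mathcal S_A]$ to a map $p\mapsto(\alpha_p,\beta_p)\in\mathcal S_A$. Since $\mathcal S$ is open, we may pass to Fejér means and assume that $\alpha_p,\beta_p$ are polynomials of bounded degree. Let $C\subset U$ be the compact set formed by the graphs of all $[\alpha_p:\beta_p]$ and of $[1:0]$.

We first choose Jordan domains $J_\zeta$ with continuously varying boundaries such that $C_\zeta\subset J_\zeta$ and $\bar J_\zeta\subset U_\zeta$. For a single $\zeta$ such a domain exists, and it serves for all nearby $\zeta$. So $T$ can be cut into closed arcs, on each of which one domain serves. Let $J'$ and $J''$ be the domains of two arcs that meet at $\zeta_0$. Take a Jordan domain $J$ with $\bar J'\cup\bar J''\subset J$ and $\bar J\subset U_{\zeta_0}$. Along a sufficiently short arc about $\zeta_0$, let $J'$ grow to $J$ and then shrink to $J''$. This gives the $J_\zeta$.

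Use the coordinate $\beta/\alpha$ on $\mathbb P^1$, and let $\psi_\zeta:\Delta\to J_\zeta$ be the conformal map with $\psi_\zeta(0)=0$ and $\psi_\zeta'(0)>0$. It is continuous in $\zeta$ by Carathéodory's kernel theorem. Take $\rho<1$ near $1$, and smooth the function $x/\psi_\zeta(\rho x)$ slightly in $\zeta$ by convolution with a positive kernel. We obtain a smooth function $k_\zeta(x)$ on $T\times\Delta$, holomorphic in $x$, with $k_\zeta(0)>0$. The map $x\mapsto[k_\zeta(x):x]$ is injective on $\Delta$, and its image lies between $C_\zeta$ and $U_\zeta$.

For $b\in\mathbb C$ put

$$\Phi_{\zeta,b}(N)=N\,k_\zeta(b/N),\qquad |N|>|b|.$$

This function of $N$ is univalent and has a simple pole at infinity. The pair $(\Phi_{\zeta,b}(N),b)$ equals $N\,(k_\zeta(x),x)$ with $x=b/N$. Hence, for continuous functions $b,N$ on $T$ with $|N|>|b|$, this pair is admissible. Its index is $\operatorname{wind}N$, as one sees by shrinking $b$ to $0$.

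By the choice of $k$ we can write

$$\alpha_p(\zeta)=\Phi_{\zeta,\beta_p(\zeta)}(N_p(\zeta)),\qquad |N_p|>|\beta_p|.$$

Here $N_p$ is smooth, depends continuously on $p$ in the $C^\infty$ topology, and has winding number $0$. For $0\le r\le1$ define the field of curves

$$\gamma_{p,r}(\zeta,\theta)=\Phi_{\zeta,\,r\beta_p(\zeta)}\big(e^{i\theta}N_p(\zeta)\big).$$

At $r=0$ it equals $e^{i\theta}N_p(\zeta)k_\zeta(0)$. Thus $\partial_\theta\gamma_{p,r}(\cdot,0)$ has winding number $0$ for $r=0$, and so for every $r$.

Each of these fields has a solution. For $r=1$ it is $\theta=0$. For $r<1$ the point $r\alpha_p(\zeta)$ lies strictly inside the curve $\gamma_{p,r}(\zeta,\cdot)$. This is clear for $r=0$, and for $r>0$ it follows from $r\alpha_p=\Phi_{\zeta,r\beta_p}(rN_p)$ and $|rN_p|<|N_p|$. Applying 3.2 to $\gamma_{p,r}-r\alpha_p$, we get $u\in A$ with

$$u(\zeta)+r\alpha_p(\zeta)=\gamma_{p,r}(\zeta,\theta(\zeta)),$$

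where $\theta:T\to\mathbb R/2\pi\mathbb Z$ is smooth and $\theta(1)=0$. The function $\gamma_{p,r}(\cdot,0)-r\alpha_p$ has winding number $0$, again by deformation to $r=0$. So the degree of $\theta$ is $\operatorname{wind}u=0$, and $\theta$ lifts to a solution.

By 3.3 the solution $\theta_{p,r}$ is continuous in $(p,r)$. Put $\alpha_{p,r}=\gamma_{p,r}(\cdot,\theta_{p,r}(\cdot))\in A$. The pair $(\alpha_{p,r},r\beta_p)$ is admissible, with index $\operatorname{wind}(e^{i\theta_{p,r}}N_p)=0$. We have therefore deformed the given map, within $\mathcal S_A$, to $p\mapsto(\alpha_{p,0},0)$.

Finally, $\alpha_{p,0}$ has winding number $0$, so $\alpha_{p,0}=\alpha_{p,0}(1)e^{h_p}$ with $h_p\in A$ and $h_p(1)=0$. The classes of $(e^{th_p},0)$, $0\le t\le1$, complete the contraction.

3.5. LEMMA. *Let $U\subset T\times\mathbb P^n$ be a family with a gauge, and let $M$ be an $A$-submodule of $C(T,E)$. Then $[\mathcal S\cap M]$ is empty or weakly contractible.*

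*Proof.* Fix $Z_*\in\mathcal S\cap M$, and let $p\mapsto Z_p\in\mathcal S\cap M$ be continuous on $S^m$. For each $p$ set

$$U^p=\{(\zeta,[a:b]):\ (\zeta,\ aZ_*(\zeta)+bZ_p(\zeta))\in\tilde U\}.$$

If $Z_*(\zeta)$ and $Z_p(\zeta)$ are independent, $U^p_\zeta$ is a copy of a non-empty line section of $U_\zeta$. If they are dependent, $U^p_\zeta$ is $\mathbb P^1$ with one point removed. So $U^p$ is a family, with the gauge $\tau(\zeta,aZ_*(\zeta)+bZ_p(\zeta))$.

By 3.4, the open set

$$W=\{(p,[\alpha:\beta]):\ \alpha Z_*+\beta Z_p\in\mathcal S\}\subset S^m\times[A^2\setminus\{0\}]$$

has weakly contractible fibres over $S^m$. By 3.1 its two constant sections $[0:1]$ and $[1:0]$ are homotopic. The map $(p,[\alpha:\beta])\mapsto[\alpha Z_*+\beta Z_p]$ takes $W$ into $[\mathcal S\cap M]$, because $M$ is a module. It carries this homotopy to one from $p\mapsto[Z_p]$ to the constant $[Z_*]$.

3.6. THEOREM. *Let $U\subset T\times\mathbb P^n$ be a family with a gauge, and suppose that $\mathcal S_A$ is not empty. Let $V$ be a linear subspace of $E$, possibly $\{0\}$, such that $Z(0)\notin V$ for all $Z\in\mathcal S_A$. Then there is a holomorphic $\xi:\Delta\to E\setminus\{0\}$ such that*

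(i) *$\xi(0)\cdot Y=0$ for all $Y\in V$;*

(ii) *$\xi(s)\cdot Z(s)\ne0$ for all $s\in\Delta$ and all $Z\in\mathcal S_A$;*

(iii) *$\partial\xi$ does not meet $U$.*

*Proof.* The module $\{Z\in A^{n+1}:Z(0)\in V\}$ is disjoint from $\mathcal S$. By Zorn's lemma it lies in an $A$-submodule $M$ of $C(T,E)$ that is maximal among those disjoint from $\mathcal S$. Since $\mathcal S$ is open, $M$ is closed. Note that $\zeta A^{n+1}\subset M$.

For $s\in\Delta$ put $M_s=(\zeta-s)^{-1}M$, a module containing $M$. We claim that

$$\dim M_s/M\le1.\tag{1}$$

The argument is adapted from the usual proof of 2.2(b). For $a\in A$ we have $a-a(s)\in(\zeta-s)A$, so $a$ acts on $M_s/M$ as the scalar $a(s)$. Hence every linear space between $M$ and $M_s$ is a module.

If (1) fails, choose such a space $M'$ with $\dim M'/M=2$. The quotient map $\pi:M'\to\mathbb C^2$ is continuous, and it induces a locally trivial bundle $[M'\setminus M]\to\mathbb P^1$. The open set $[\mathcal S\cap M']$ meets the fibre over a line $L\subset\mathbb C^2$ in $[\mathcal S\cap\pi^{-1}L]$. This set is non-empty by the maximality of $M$, and so it is weakly contractible by 3.5. By 3.1 there is a section $\mathbb P^1\to[\mathcal S\cap M']$. Lift it to $\mathcal S\cap M'$ and apply $\pi$. The result is a nowhere vanishing continuous section of the tautological line bundle of $\mathbb P^1$, which does not exist. This proves (1).

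Now put

$$H_s=\Big\{Y\in E:\ \frac{\zeta}{\zeta-s}\,Y\in M\Big\}.$$

For every $Y\in E$ the displayed function lies in $M_s$. So $H_s$ has codimension at most $1$, by (1). If $Z\in\mathcal S_A$, then $\zeta(\zeta-s)^{-1}Z$ belongs to $\mathcal S$, and therefore not to $M$. It differs from $\zeta(\zeta-s)^{-1}Z(s)$ by an element of $\zeta A^{n+1}$. Hence $Z(s)\notin H_s$, and in particular $H_s$ is a hyperplane.

Fix $Z_*\in\mathcal S_A$. Let $\xi(s)$ be the vector that annihilates $H_s$ and satisfies $\xi(s)\cdot Z_*(s)=1$. Then (ii) holds, and (i) holds because $V\subset H_0$.

We show that $\xi$ is holomorphic near any given $s_0\in\Delta$. Since $M$ is closed, there is a continuous linear functional $\Lambda$ on $C(T,E)$ that vanishes on $M$ but not at $\zeta(\zeta-s_0)^{-1}Z_*(s_0)$. It vanishes on $\zeta A^{n+1}$. By the theorem of F. and M. Riesz, there is an $\eta$ with components in the Hardy space $H^1$ such that $\Lambda(Z)$ is the mean of $\eta\cdot Z$ over $T$. Cauchy's formula gives

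$$\Lambda\Big(\frac{\zeta}{\zeta-s}\,Y\Big)=\eta(s)\cdot Y .$$

So $\eta(s)$ annihilates $H_s$, which means that $\eta(s)=(\eta(s)\cdot Z_*(s))\,\xi(s)$. The scalar factor is holomorphic and is not zero at $s_0$. Hence $\xi$ is holomorphic near $s_0$.

It remains to prove (iii). Fix $\zeta_0\in T$. Let $Z\in\mathcal S_A$, and let $Y$ lie in a closed ball about $Z(\zeta_0)$ that is contained in the fibre $\tilde U_{\zeta_0}$. For large $j$ the maps

$$Z+t\Big(\frac{1+\bar\zeta_0\zeta}{2}\Big)^j\big(Y-Z(\zeta_0)\big),\qquad0\le t\le1,$$

are admissible, so they all belong to $\mathcal S_A$. The last of them takes the value $Y$ at $\zeta_0$. Since $\tilde U_{\zeta_0}$ is connected, a chain of such balls shows that every $Y\in\tilde U_{\zeta_0}$ equals $Z(\zeta_0)$ for some $Z\in\mathcal S_A$.

Small constant vectors may be added to this $Z$. Hence, for all $(s,Y')\in\Delta\times E$ near $(\zeta_0,Y)$, some element of $\mathcal S_A$ takes the value $Y'$ at $s$. By (ii), $\xi(s)\cdot Y'\ne0$ for these $(s,Y')$. Thus $(\zeta_0,[Y])\notin\partial\xi$.

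3.7. THEOREM. *Let $f:T\times\mathbb C^n\to\mathbb R$ be upper semi-continuous and $\mathbb C$-quasi-convex. Put*

$$v=\inf_{g\in A^n}\ \max_{\zeta\in T}f(\zeta,g(\zeta)),\qquad v_0=\sup_{\zeta\in T}\ \inf_{z\in\mathbb C^n}f(\zeta,z).$$

*Then $v\ge v_0$, and $v\ge\lambda(\xi)$ for every obstruction $\xi$. If $v>v_0$, then*

$$\inf_{g\in A^n}\ \max_{\zeta\in T}f(\zeta,g(\zeta))=\max_{\xi}\ \inf_{(\zeta,z)\in\partial\xi}f(\zeta,z),$$

*where $\xi$ ranges over the obstructions.*

*Proof.* Clearly $v\ge v_0$. Let $\xi$ be an obstruction, with $y$ as in 2.7, and suppose that $f(\zeta,g(\zeta))<\lambda(\xi)$ on $T$ for some $g\in A^n$. For a suitable real $c\le\lambda(\xi)$, both $g$ and $y$ are sections of the family $\{f<c\}$, which misses $\partial\xi$. They are homotopic in it by 2.2(a) and 3.1. This gives $0\le w(\xi,\hat g)=w(\xi,\hat y)<0$, a contradiction. Hence $v\ge\lambda(\xi)$.

Now let $v>v_0$. Then $U=\{f<v\}$ is a family. By 3.1 it has a continuous section, which we may take to be a trigonometric polynomial $y_0$. For large $j$, the map $\zeta^j\hat y_0$ is admissible and lies in $A^{n+1}$.

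Let $\kappa\geq0$ be the least value of $\operatorname{wind}Z_0$ among the admissible $Z\in A^{n+1}$. If $\kappa=0$, the corresponding $Z_0$ is invertible in $A$. Then $Z/Z_0=\hat g$ with $g\in A^n$ and $\max f(\zeta,g(\zeta))<v$, which is impossible. So $\kappa\ge1$.

Use the gauge $\zeta^{-\kappa}Z_0$. The set $\mathcal S_A$ is not empty. No $Z\in\mathcal S_A$ vanishes at $0$, since $Z/\zeta$ would contradict the choice of $\kappa$. Apply 3.6 with $V=\{0\}$. By (iii) the resulting $\xi$ has $\lambda(\xi)\ge v$.

Take $Z\in\mathcal S_A$. By (ii), $\xi(r\zeta)\cdot Z(r\zeta)$ has winding number $0$. By (iii), when $r$ is near $1$, the function $\xi(r\zeta)\cdot Z(r'\zeta)$ is zero-free on $T$ for $r\le r'\le1$. Hence $w(\xi,Z)=0$. Define $y$ on $T$ by $\hat y=Z/Z_0$. Then $f(\zeta,y(\zeta))<v\le\lambda(\xi)$ and $w(\xi,\hat y)=-\kappa<0$. So $\xi$ is an obstruction, and its level is $v$.

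3.8. COROLLARY. *Suppose in addition that $f$ is continuous, that the sets $\{f\le c\}$ are bounded, and that $v>v_0$. Then $v$ is the supremum of*

$$\inf\{f(\zeta,z):\ \zeta\in T,\ \xi(\zeta)\cdot\hat z=0\}$$

*over the obstructions $\xi$ that are holomorphic and nowhere zero near $\bar\Delta$.*

*Proof.* Let $\xi$ be an obstruction, with $y$ as in 2.7, and let $\max f(\zeta,y(\zeta))<c<\lambda(\xi)$. The compact set $\{f\le c\}$ misses $\partial\xi$. So for $r$ near $1$, the map $s\mapsto\xi(rs)$ is an obstruction of level at least $c$. Now apply 3.7.

3.9. REMARK. Contractible level sets do not suffice in 3.7, even if they are images of bidiscs under polynomial automorphisms. Let $n=2$ and

$$f(\zeta,z)=\max\big(\tfrac12|z_1|,\ |z_2-z_1^2-\bar\zeta|\big).$$

Here $v_0=0$, and $v=1$ because the distance from $\bar\zeta$ to $A$ is $1$.

Suppose that $\xi$ is an obstruction with $\lambda(\xi)>\frac12$. The dilation in 3.8 does not use $\mathbb C$-convexity, so we may assume that $\xi$ is holomorphic and nowhere zero near $\bar\Delta$. After a homotopy we may take $y=(0,\bar\zeta)$. For $\zeta\in T$, the polynomial $t\mapsto\xi(\zeta)\cdot(1,t,t^2+\bar\zeta)$ has no zero with $|t|\le1$. Hence $|\xi_2|<|\xi_0+\xi_2\bar\zeta|$ on $T$, and Rouché's theorem gives

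$$w(\xi,\hat y)=\operatorname{wind}(\xi_0+\xi_2\bar\zeta)=\operatorname{wind}\xi_0\ge0,$$

a contradiction. Thus no obstruction has level above $\frac12$.

**4. Hulls and invariant distances for $\mathbb C$-convex sets.** Theorem 3.6 can be applied to sets of hyperplanes as well as to sets of points. The first application extends the hull theorems of [2] and [16] (convex fibres), of [17] (fibres in $\mathbb C$), and of [20] (smooth, strictly $\mathbb C$-convex fibres).

4.1. THEOREM. *Let $X\subset T\times\mathbb C^n$ be compact, with non-empty $\mathbb C$-convex fibres. A point $(s_0,a)\in\Delta\times\mathbb C^n$ belongs to the polynomial hull of $X$ if and only if there is a bounded holomorphic $g:\Delta\to\mathbb C^n$ with $g(s_0)=a$ whose graph has all its limit points over $T$ in $X$.*

*Proof.* The condition is sufficient by the maximum principle. For the converse we may assume, after an automorphism of $\Delta$, that $s_0=0$.

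Put $U_\zeta=X_\zeta^*$. By 2.2(c) and the compactness of $X$, this defines a family $U$. By 2.2(a) and 3.1, $U$ is weakly equivalent to $T$. Hence $H^2(U,\mathbb Z)=0$, the principal bundle $\tilde U\to U$ is trivial, and a gauge exists. Multiplying the gauge by a power of $\zeta$, we arrange that $e_0\in\mathcal S_A$.

For $Z\in\mathcal S_A$, the function $L_Z(\zeta,z)=Z(\zeta)\cdot\hat z$ belongs to the uniform closure $P(X)$ of the polynomials and has no zero on $X$. Oka's continuity argument shows that it has no zero on the hull. Indeed, by 3.5 there is a path $Z^t$ from $e_0$ to $Z$ in $\mathcal S_A$. Along it $|L_{Z^t}|\ge\delta>0$ on $X$. If $L_{Z^t}$ has no zero on the hull, it is invertible in $P(X)$, and then $|L_{Z^t}|\ge\delta$ on the hull. So the set of such $t$ is both open and closed, and it contains $0$.

In particular $Z(0)\cdot\hat a\ne0$ for all $Z\in\mathcal S_A$. Apply 3.6 with $V=\{Y:Y\cdot\hat a=0\}$. By (ii), $\xi_0=\xi\cdot e_0$ has no zeros, so $\xi/\xi_0=\hat g$ for a holomorphic $g:\Delta\to\mathbb C^n$. By (i), $g(0)=a$. All constant vectors near $e_0$ belong to $\mathcal S_A$, so (ii) also shows that $g$ is bounded.

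Suppose that $(s_j,g(s_j))\to(\zeta,z)\in(T\times\mathbb C^n)\setminus X$. By 2.2(b) there is $[Y]\in U_\zeta$ with $Y\cdot\hat z=0$. The vectors $Y_j=Y-(Y\cdot\hat g(s_j))e_0$ tend to $Y$ and satisfy $\xi(s_j)\cdot Y_j=0$. This contradicts (iii).

4.2. THEOREM. *Let $D\subset\mathbb C^n$ be a $\mathbb C$-convex domain, and let $p\in D$.*

(a) *Let $q\in D\setminus\{p\}$ and $0<\sigma<1$. Then there is a holomorphic $g:\Delta\to D$ with $g(0)=p$ and $g(\sigma)=q$, or there is a holomorphic $F:D\to\Delta$ with $F(p)=0$ and $F(q)=\sigma$.*

(b) *Let $x\in\mathbb C^n\setminus\{0\}$. Then there is a holomorphic $g:\Delta\to D$ with $g(0)=p$ and $g'(0)=x$, or there is a holomorphic $F:D\to\Delta$ with $F(p)=0$ and $F'(p)x=1$.*

*Proof.* Put $u_1=\hat q$ in case (a) and $u_1=(0,x)$ in case (b). Complete $\hat p,u_1$ to a basis of $E$ by $u_2,\dots,u_n$. Define a polynomial $b$ and linear maps $G(\zeta):E\to E$ by

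$$\text{(a)}\qquad b=\zeta(\zeta-\sigma),\qquad Ge_0=(\zeta-\sigma)\hat p,\qquad Ge_1=\zeta u_1,$$

$$\text{(b)}\qquad b=\zeta^2,\qquad Ge_0=\zeta\hat p,\qquad Ge_1=\hat p+\zeta u_1,$$

and, in both cases, $Ge_j=bu_j$ for $j\ge2$. The map $G$ is invertible away from the zeros of $b$, and $bG^{-1}$ is a polynomial. In fact $bG^{-1}\hat p=\zeta e_0$ and $bG^{-1}u_j=e_j$ for $j\ge2$, while $bG^{-1}u_1$ equals $(\zeta-\sigma)e_1$ in case (a) and $\zeta e_1-e_0$ in case (b).

Consider the family $U=\{(\zeta,[W]):[G(\zeta)W]\in D\}$ with the gauge $\zeta^{-1}(G(\zeta)W)_0$. Then $e_0\in\mathcal S_A$.

Suppose first that some $W\in\mathcal S_A$ vanishes at $0$. Then $Z=G\,(W/\zeta)$ lies in $A^{n+1}$ and $\operatorname{wind}Z_0=0$. So $Z/Z_0=\hat g$, where $g\in A^n$ and $g(T)\subset D$. The form of $G$ shows that $g(0)=p$, and that $g(\sigma)=q$ in case (a) and $g'(0)=x$ in case (b). If $L$ is an affine function without zeros in $D$, then $\operatorname{wind}(L\circ g)=0$ by 2.2(a), so $L\circ g$ has no zeros in $\Delta$. By 2.2(b), $g(\Delta)\subset D$. This is the first alternative.

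Otherwise 3.6 applies with $V=\{0\}$. We pass from the hyperplanes to a function $F$ as Lempert does [10]. Put

$$h(s,z)=\xi(s)\cdot b(s)G(s)^{-1}\hat z,$$

a holomorphic function on $\Delta\times D$. By (iii), for $z$ in any compact subset of $D$, the zeros of $h(\cdot,z)$ stay in a compact subset of $\Delta$. Their number, counted with multiplicity, is therefore independent of $z$.

Now $h(s,p)=s\,\xi_0(s)$, and $\xi_0$ has no zeros by (ii). So $h(\cdot,z)$ has exactly one zero $F(z)$. The function $F:D\to\Delta$ is holomorphic, and $F(p)=0$.

In case (a), $h(s,q)=(s-\sigma)\xi_1(s)$, so $F(q)=\sigma$. In case (b),

$$h(s,p+tx)=(s-t)\,\xi_0(s)+ts\,\xi_1(s),$$

and implicit differentiation at $s=t=0$ gives $F'(p)x=1$.

4.3. COROLLARY. *On every $\mathbb C$-convex domain in $\mathbb C^n$, the Carathéodory pseudodistance, the Kobayashi pseudodistance and the Lempert function coincide. The infinitesimal pseudometrics of Carathéodory and Kobayashi also coincide.*

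*Proof.* For $p\neq q$, let $l$ be the infimum of the $\sigma$ for which a map $g$ as in 4.2(a) exists. Let $c$ be the supremum of $|F(q)|$ over the holomorphic $F:D\to\Delta$ with $F(p)=0$. Schwarz's lemma gives $c\le l$, and 4.2(a) gives $c\ge\sigma$ whenever $0<\sigma<l$. Hence $c=l$.

The Carathéodory pseudodistance is $\tanh^{-1}c$, the Lempert function is $\tanh^{-1}l$, and the Kobayashi pseudodistance lies between them. The infinitesimal statement follows in the same way from 4.2(b), applied to the positive multiples of $x$.
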